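\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bma}{\mathbf{a}}
\newcommand{\bmp}{\mathbf{p}}
\newcommand{\bmx}{\mathbf{x}}
\newcommand{\bmy}{\mathbf{y}}
\newcommand{\bmz}{\mathbf{z}}
\newcommand{\bmphi}{\boldsymbol{\phi}}
\newcommand{\calF}{\mathcal{F}}
\newtheorem{proposition}{Proposition}[section]

\title{\bf Short Proofs for the Complexity of Minimizing a Sum of Truncated Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Jiang showed that minimizing a sum of truncated convex functions is NP-hard, but takes polynomial time in low dimension for classes such as the quadratic functions. We give simpler proofs of both statements. Hardness follows directly from 3-SAT, with one truncated quadratic for each literal of each clause and no other terms. Polynomial time for convex quadratics in any fixed dimension follows from linear algebra alone. We also prove the sharper running times of Liu and Jiang in one and two dimensions, allowing tangencies and multiple intersections.
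\end{abstract}

\section{Introduction}

Capping a convex loss limits the influence of outliers, and capping a convex penalty preserves large jumps in a signal. In both cases convexity is lost, and one has to minimize a function of the form
\begin{equation}
\label{model}
f(\bmx)=\sum_{i=1}^n\min\{f_i(\bmx),\lambda_i\},\qquad \bmx\in\R^d,
\end{equation}
with convex $f_i$ and real constants $\lambda_i$.

The main result of \citet{LJ} has two halves. If $d$ is part of the input, 3-SAT reduces to this problem (their Proposition~3.1). If $d$ is fixed, the problem reduces to unconstrained convex problems (their Proposition~3.2), and for suitable $f_i$ these can be listed and solved in polynomial time (their Section~3.5).

In this paper, we prove each half by a short and self-contained argument. For the first, we give every clause a real coordinate that points to one of its literals. For the second, we write the $f_i$ as linear forms in the monomials and recover the set of untruncated functions from a linear system of bounded size. Such a system may also produce sets that occur at no point of $\R^d$. These do no harm, so the geometry of the truncation boundaries never has to be examined.

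Section~\ref{sec:applications} recalls the applications and the earlier results on them. Section~\ref{sec:methods} states the results and compares the arguments with earlier ones, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the supplement that follows the references.

\section{Applications}
\label{sec:applications}

\subsection{Outlier detection}

Least squares with an $\ell_0$-penalized shift for each observation leads to~(\ref{model}), with the squared residuals as the $f_i$ \citep{SO,LJ}. \citet{AEK} and \citet{EAKA} obtained polynomial-time algorithms for many truncated least squares problems in fixed dimension by solving systems of polynomial equations. For linear regression with data in general position, \citet{Lauer} obtained time $O(n^{d+1})$ by enumerating separating hyperplanes. Proposition~\ref{fixed} below applies to arbitrary data.

\subsection{Shape placement and signal restoration}

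Translating a convex shape so that it covers as many given points as possible is an instance of~(\ref{model}) in which each $f_i$ is constant on a convex set and $+\infty$ elsewhere \citep{LJ}. We therefore allow the value $+\infty$ in Propositions~\ref{complete} and~\ref{sweep}. Edge-preserving restoration leads to truncated quadratics in high dimension. \citet{AW} proved that it is NP-hard for a general observation operator.

\section{Methods}
\label{sec:methods}

We begin with hardness. Take a 3-SAT formula with variables $b_1,\ldots,b_N$ and $m$ clauses. For $\bmx\in\R^N$, put $\ell_{ij}(\bmx)=x_k$ if the $j$-th literal of clause $i$ is $b_k$, and $\ell_{ij}(\bmx)=-x_k$ if it is $\neg b_k$.

\begin{proposition}
\label{sat}
Let $s$ be the largest number of clauses that one assignment satisfies. Then the function
\begin{equation}
\label{reduction}
g(\bmx,\bmy)=\sum_{i=1}^m\sum_{j=1}^3\min\left\{(y_i-2j)^2+(\ell_{ij}(\bmx)-1)^2-1,\ 0\right\}
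\end{equation}
has minimum $-s$ on $\R^N\times\R^m$. In particular, 3-SAT reduces in polynomial time to minimizing a sum of truncated convex quadratic functions.
\end{proposition}

The reduction of \citet{LJ} lists the seven satisfying assignments of each clause, and attaches to each a function that is infinite outside an intersection of three half-spaces. The shortest earlier proof of NP-hardness that we know is that of \citet{BAB}. Like that of \citet{AW}, it starts from the subset sum problem. It combines pairs of truncated terms that force the coordinates to be binary, an untruncated term for the sum, and a constraint that excludes the empty set. That argument is brief, but to yield the statement of Liu and Jiang it must be put in the form~(\ref{model}) and composed with a reduction from 3-SAT to subset sum. Formula~(\ref{reduction}) needs no intermediate problem and no device to force binary values. It has one kind of term, with bounded integer coefficients.

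We keep two ideas of Liu and Jiang: truth values are read from signs, and at most one term per clause is active. Choosing one literal per clause goes back to the reduction from satisfiability to clique in \citet{Karp}. A real coordinate that selects among disjoint intervals is used for consensus maximization by \citet{CCN}.

\subsection{Notations}

Subtracting $\lambda_i$ from the $i$-th summand changes $f$ by a constant, so we take all $\lambda_i=0$. Write
$$
C_i=\{\bmx:f_i(\bmx)\le0\},\qquad I(\bmx)=\{i:\bmx\in C_i\},\qquad f_I=\sum_{i\in I}f_i,
$$
with $f_\emptyset=0$, and let $\partial C_i$ be the boundary of $C_i$. A family $\calF$ of subsets of $\{1,\ldots,n\}$ is \emph{complete} if it contains $I(\bmx)$ for every $\bmx\in\R^d$. It may contain other sets as well. To \emph{minimize} a function means to find its infimum, together with a minimizer if there is one.

\subsection{The general algorithm}

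Each algorithm below lists a complete family and minimizes $f_I$, without constraints, for every $I$ in it.

\begin{proposition}
\label{complete}
If $\calF$ is complete, then
$$
\inf_\bmx f(\bmx)=\min_{I\in\calF}\inf_\bmx f_I(\bmx).
$$
The minimizers of $f$ are exactly the minimizers of those $f_I$, $I\in\calF$, whose infimum is smallest.
\end{proposition}

For the smallest complete family, the equality is Proposition~3.2 of \citet{LJ}. For the family of all subsets, see \citet{BAB} and \citet{VDG}.

\subsection{Implementation in any fixed dimension}

Suppose that the $f_i$ are convex quadratics, possibly with singular Hessians. Let $\bmphi(\bmx)$ be the vector of the $D=\binom{d+2}{2}$ monomials of degree at most two, so that $f_i(\bmx)=\bma_i^T\bmphi(\bmx)$ with $\bma_i\in\R^D$. For every set $B$ of at most $D$ indices and every choice of $c_i\in\{0,1\}$, $i\in B$, consider the linear system
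\begin{equation}
\label{system}
\bma_i^T\bmz=c_i,\qquad i\in B.
\end{equation}
If it is solvable, take any one solution $\bmz\in\R^D$ and record the set $\{i\le n:\bma_i^T\bmz\le0\}$.

\begin{proposition}
\label{fixed}
The recorded family is complete. Hence, for every fixed $d$, a sum of $n$ truncated convex quadratic functions can be minimized with $O(n^{D+1})$ arithmetic operations and comparisons, and in polynomial time for rational input.
\end{proposition}

\citet{LJ} describe the passage to $d\ge3$ in outline, as a recursive traversal of intersecting surfaces. \citet{Lauer} rotates a hyperplane onto data points, bounds the number of points on it by general position, and tries all ways of labeling them. In~(\ref{system}), the gap between $0$ and $1$ makes these steps unnecessary. The ingredients are classical. They are the lifting to monomials \citep{Cover}, which Lauer also uses for subspace estimation, the unit margin of threshold logic \citep{MTT}, and the description of the minimal faces of a polyhedron \citep{HK}. We prove what we need of them.

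\subsection{Time complexity in one and two dimensions}

For $d\le2$, it is faster to walk along the line or along the boundaries, as Liu and Jiang do. We measure the cost by their parameters. Let $S$ be the time to find the endpoints of one $C_i$ when $d=1$, or the common points of two boundaries when $d=2$. Let $T$ be the time to minimize $f_I$ after one index has been inserted or deleted. Comparing two points along a curve, choosing a point on an arc and testing whether a point lies in $C_i$ have unit cost. A curve here is a homeomorphic image of a line or a circle.

\begin{proposition}
\label{sweep}
Let $n\ge2$. The function $f$ can be minimized in the following times.
\begin{enumerate}
\item $O(nS+n\log n+nT)$, if $d=1$.
\item $O(n^2S+n^2K\log(nK)+n^2KT)$, if $d=2$, each $\partial C_i$ consists of at most two disjoint curves, and $\partial C_i\cap\partial C_k$ has at most $K$ points whenever $i\ne k$, where $K\ge1$.
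\item $O(n\log n)$ for $d=1$ and $O(n^2\log n)$ for $d=2$, if the $f_i$ are arbitrary quadratics with positive definite Hessians, and arithmetic operations and solving equations of degree at most four have unit cost.
\end{enumerate}
\end{proposition}

These are the bounds in Section~3.5 of \citet{LJ}. Their presentation takes the endpoints to be distinct and treats every intersection of two boundaries as a crossing. Because a complete family may contain extra sets, simultaneous changes can be carried out one at a time, and neither assumption is needed.

\section{Discussion}
\label{sec:discussion}

The simplifications claimed here are the proofs of Propositions~\ref{sat} and~\ref{fixed}. With the elementary identity of Proposition~\ref{complete}, they give hardness in general and polynomial time in fixed dimension for one and the same class, the truncated convex quadratics. Since the coefficients in~(\ref{reduction}) are bounded, the problem is in fact strongly NP-hard, even when every term depends on only two coordinates.

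The exponent in Proposition~\ref{fixed} is larger than that of the geometric methods, so its value lies in the proof and not in computation. For $d\le2$ one should use the method of Proposition~\ref{sweep}. That method is due to Liu and Jiang, and we add only a full proof that covers the degenerate cases.

\clearpage
\begin{center}
\textbf{\large Supplementary Materials}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{sat}]
Given $(\bmx,\bmy)$, declare $b_k$ true exactly when $x_k>0$. Term $(i,j)$ is at least $-1$, and it is nonzero only if $|y_i-2j|<1$ and $\ell_{ij}(\bmx)>0$. For each $i$, the first condition holds for at most one $j$, and the second implies that clause $i$ is satisfied. Hence $g\ge-s$.

Conversely, encode a best assignment by $x_k=\pm1$. In each satisfied clause $i$, choose a true literal $j$ and set $y_i=2j$; the other $y_i$ are arbitrary. Then $s$ terms equal $-1$ and none is positive, so $\min g=-s$. Thus the formula is satisfiable if and only if $\min g=-m$, and the $3m$ terms of $g$ are read off from it in polynomial time.
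\end{proof}

\begin{proof}[Proof of Proposition~\ref{complete}]
Comparing term by term, $f(\bmx)\le f_I(\bmx)$ for every $I$, with equality for $I=I(\bmx)$. So $f=\min_{I\in\calF}f_I$ pointwise, which gives both assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{fixed}]
Fix $\bmx$, and let $P$ be the set of $\bmz\in\R^D$ such that
$$
\bma_i^T\bmz\le0\quad\text{for }i\in I(\bmx),\qquad
\bma_i^T\bmz\ge1\quad\text{for }i\notin I(\bmx).
$$
It contains a large positive multiple of $\bmphi(\bmx)$. Choose $\bmz_0\in P$ at which as many of these inequalities as possible are equalities, and let $L$ be the solution set of those equalities. Then $L\subset P$. Otherwise, on a segment from $\bmz_0$ to a point of $L\setminus P$, the last point in $P$ would satisfy one more equality. At most $D$ of the equations suffice to define $L$, so $L$ is the solution set of one of the systems~(\ref{system}). The solution taken for that system lies in $P$, and the set recorded for it is $I(\bmx)$.

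There are $O(n^D)$ systems, each of bounded size. For each one, the set $I$ and the coefficients of $f_I$ take $O(n)$ operations to compute. The minimizers of the convex quadratic $f_I$ are the solutions of the linear system $\nabla f_I=0$, and $\inf f_I=-\infty$ if there are none. Proposition~\ref{complete} now gives the operation count. For rational input all numbers have polynomial length, since we only add input coefficients, solve linear systems of bounded size, and evaluate linear or quadratic functions at the solutions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sweep}]
We use one sweep for both dimensions. Let $\Gamma$ be an oriented curve, and track those indices $k$ for which the set of marks $Z_k=\Gamma\cap\partial C_k$ is finite. Membership in $C_k$ is constant on every connected set that misses $\partial C_k$, and so on each arc of $\Gamma\setminus Z_k$. For each $\bmp\in Z_k$, create two instructions:
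\begin{itemize}
\item $(\bmp,0)$: keep or put $k$ in the current set if $\bmp\in C_k$, and remove it otherwise;
\item $(\bmp,1)$: do the same for a point on the arc of $\Gamma\setminus Z_k$ that follows $\bmp$.
\end{itemize}
Start before all marks, or at any unmarked point if $\Gamma$ is a closed curve, and build the set of tracked indices for that point by at most $n$ insertions. Sort the instructions by position and then by second entry, breaking the remaining ties arbitrarily, and execute them one at a time. After the last instruction $(\bmp,0)$, the current set is correct at $\bmp$. After the last instruction $(\bmp,1)$, it is correct up to the next mark. Hence, for every $\bmx\in\Gamma$, the sweep passes through the set of tracked indices in $I(\bmx)$.

\emph{Part 1.} Sweep $\Gamma=\R$. All indices are tracked, so the sets visited form a complete family. There are at most $4n$ instructions, and Proposition~\ref{complete} gives the bound.

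\emph{Part 2.} If all boundaries are empty, $I(\bmx)$ is constant and one set suffices. Otherwise, sweep each curve of each $\partial C_i$. The tracked indices are all $k\ne i$. For every set $J$ visited, record both $J$ and $J\cup\{i\}$, maintaining the two sums separately. This makes $O(n)$ sweeps of $O(nK)$ steps each, which gives the stated time.

To check completeness, fix $\bmx$. If $\bmx$ lies on a boundary, $I(\bmx)$ has been recorded. If not, let $V$ be the finite set of points that lie on two or more boundaries. Since a curve is infinite and $\R^2\setminus V$ is path connected, some path in $\R^2\setminus V$ leads from $\bmx$ to a boundary. Stop it at its first boundary point $\bmp$. This point lies on exactly one $\partial C_i$, so the stopped path meets no other boundary. Therefore $I(\bmx)\setminus\{i\}=I(\bmp)\setminus\{i\}$, and $I(\bmx)$ was recorded during the sweep of $\partial C_i$.

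\emph{Part 3.} Storing the coefficients of $f_I$ gives $T=O(1)$. For $d=1$, the endpoints solve a quadratic equation, so $S=O(1)$ and Part~1 applies. For $d=2$, discard each $f_i$ that is nowhere negative, since its truncation vanishes. The remaining boundaries are ellipses. If two of them coincide, then $C_i=C_k$ and
$$
\min\{f_i,0\}+\min\{f_k,0\}=\min\{f_i+f_k,0\}.
$$
Merging such terms makes the ellipses distinct, in time $O(n^2)$. On one ellipse, parametrized as an affine image of $(\cos t,\sin t)$, any other $f_k$ is a nonzero trigonometric polynomial of degree at most two. It has at most four zeros, which are found from an equation of degree at most four. So Part~2 applies with $K=4$ and $S=O(1)$.
\end{proof}

\end{document}
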